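# $l_1$ Regularized Temporal Difference Fixed Points without the P-matrix Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of $l_1$ regularized fixed points in Least-Squares Temporal Difference (LSTD) learning. The LARS-TD algorithm of Kolter and Ng (2009) is guaranteed to find such a point when the LSTD matrix is a P-matrix. This condition can fail off-policy, and it always fails when features outnumber samples. In this paper we extend the algorithm so that its path may turn back and pass through infinite regularization. For every sample of transitions, every choice of features, and all but finitely many discount factors, the extended algorithm finds an exact fixed point for all rewards and all regularization levels. More precisely, it succeeds whenever LSTD is well defined on each maximal linearly independent set of features, and this condition is necessary for fixed points to exist under all rewards and feature scalings. An iteration still takes time linear in the number of features, and the worst-case number of iterations is that of the ordinary Lasso. Finally, we show that the underlying search problem is PPA-complete.

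## 1. Introduction

We study policy evaluation with a linear value function and a large set of candidate features. Kolter and Ng (2009) proposed selecting among the features by placing an $l_1$ penalty inside the LSTD fixed-point equation. Their main theorem states that a homotopy method, LARS-TD, solves the resulting equation whenever the LSTD matrix is a P-matrix, meaning that all its principal minors are positive. With more features than samples this matrix is singular, so the theorem does not cover the case that most needs feature selection. Ghavamzadeh et al. (2011) treated that case for on-policy trajectories. For off-policy data the P-matrix condition has been regarded as inherent in the problem, and it has motivated a series of alternative estimators (Geist et al., 2012).

In this paper we replace the P-matrix condition by an exact one, in which the signs of the minors play no role. We give an extension of LARS-TD that needs only the invertibility of the matrices LSTD would use after discarding redundant features. On any data set, this holds for all but finitely many discount factors. When it fails, some reward and some scaling of the features admit no fixed point. We make no assumption on the sampling distribution, and we allow ties and linearly dependent features. We also determine exactly when fixed points can be followed continuously as the regularization decreases, and we show that computing one is PPA-complete.

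Section 2 fixes notation and recalls the guarantee for LARS-TD. Section 3 presents the algorithm and all the theorems, and Section 4 works through two examples. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Background and Preliminaries

We are given $m$ transitions $(s_i,r_i,s_i')$, a feature map $\phi$ with values in $\mathbb R^k$, and a discount factor $\gamma\in[0,1]$. Let $\Phi,\Phi'\in\mathbb R^{m\times k}$ have rows $\phi(s_i)^\top$ and $\phi(s_i')^\top$, and let $R=(r_1,\dots,r_m)^\top$. LSTD (Bradtke & Barto, 1996) solves $Aw=b$, where

$$A=\Phi^\top(\Phi-\gamma\Phi'),\qquad b=\Phi^\top R .$$

Only sample quantities appear in this paper, so we omit the customary tildes. We write $\Phi_I$ for the columns of $\Phi$ indexed by $I$, and $A_{I,J}$ for the submatrix with rows $I$ and columns $J$. The empty matrix has determinant 1.

A set $I$ of features is *independent* if the columns of $\Phi_I$ are linearly independent. Every maximal independent set $B$ has size $n=\operatorname{rank}\Phi$. For such a set we call $A_{B,B}$ a *core block*. This is the matrix that LSTD inverts when only the features in $B$ are kept. If $\Phi$ has independent columns, the only core block is $A$ itself.

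A *rescaling* multiplies each feature by its own positive constant. It preserves the independent sets and the signs of all principal minors of $A$.

### 2.1. Review of $l_1$ regularized fixed points

A vector $w$ is a *fixed point at level* $\beta\ge0$ if

$$w\in\arg\min_u\ \tfrac12\|\Phi u-(R+\gamma\Phi'w)\|_2^2+\beta\|u\|_1 .$$

By subgradient optimality, this holds exactly when the correlations $c=b-Aw$ satisfy, for all $j$,

$$|c_j|\le\beta,\qquad w_j\ne0\ \Rightarrow\ c_j=\beta\operatorname{sign}(w_j). \tag{1}$$

For $\beta>0$ these are conditions (9) of Kolter and Ng (2009). For $\beta=0$ they read $Aw=b$.

LARS-TD, modeled on LARS (Efron et al., 2004), starts from $w=0$ at level $\bar\beta=\|b\|_\infty$ and lowers $\bar\beta$ to $\beta$. While the active set $I$ and the signs $\sigma_I$ of its correlations stay constant, it follows the line

$$w_I=A_{I,I}^{-1}(b_I-\bar\beta\sigma_I). \tag{2}$$

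Kolter and Ng (2009, Theorem 3.1) show that this succeeds if $A$ is a P-matrix.

## 3. Regularized Fixed Points for General Data

The obstacle for LARS-TD is that the curve of fixed points starting at $w=0$ may turn back and escape to $\bar\beta=\infty$. In suitable coordinates the curve can be continued past this escape, and a symmetry prevents it from closing into a loop.

### 3.1. Homogeneous coordinates

Substituting $t=1/\beta$, $v=w/\beta$ and $z=c/\beta$ in (1) gives

$$z=tb-Av,\qquad |z_j|\le1,\qquad v_j\ne0\ \Rightarrow\ z_j=\operatorname{sign}(v_j). \tag{3}$$

This system makes sense for every real $t$, and it is invariant under $(v,t)\mapsto(-v,-t)$. Hence *every solution with $t\ne0$, of either sign, gives a fixed point $w=v/t$ at level $1/|t|$*. Infinite regularization has become the ordinary value $t=0$.

We resolve ties by a lexicographic perturbation that respects this symmetry. Let $\mathbb F=\mathbb R(\varepsilon)$ be the field of rational functions in a formal variable $\varepsilon$. Order it so that a nonzero polynomial has the sign of its lowest-order nonzero coefficient, and put $\omega_j=1+\varepsilon^j$ for $j=1,\dots,k$. A point $(v,t)\in\mathbb F^{k+1}$ is *feasible* if $z=tb-Av$ satisfies

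$$|z_j|\le\omega_j,\qquad v_j\ne0\ \Rightarrow\ z_j=\omega_j\operatorname{sign}(v_j).$$

For $\sigma\in\{-1,0,1\}^k$ with support $I$, the *piece* $E_\sigma$ consists of the points with

$$
\begin{aligned}
v_j&=0, & -\omega_j\le z_j&\le\omega_j && (j\notin I),\\
z_j&=\sigma_j\omega_j, & \sigma_jv_j&\ge0 && (j\in I).
\end{aligned}\tag{4}
$$

The feasible set is the union of the pieces. Lines, rays and segments below are taken over $\mathbb F$. We use only linear algebra and finite systems of linear inequalities, which behave in the usual way over any ordered field.

### 3.2. The H-LARS-TD algorithm

Figure 1 gives the algorithm, which we call Homogeneous LARS-TD (H-LARS-TD). It starts at the origin and traverses one piece per iteration. LARS-TD always moves toward less regularization. H-LARS-TD instead moves into the piece it has just entered, whether $t$ then rises, falls or stays constant.

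---

**Algorithm H-LARS-TD**$(\Phi,\Phi',R,\gamma,\beta)$

**Initialization:** Set $v,z,\sigma\leftarrow0$ and $t\leftarrow0$. Throughout, $I$ is the support of $\sigma$.

**Repeat:**

1. *Direction.* Find a nonzero real vector $(\Delta v,\Delta t)$ such that $\Delta v_j=0$ for $j\notin I$ and $\Delta z_I=0$, where $\Delta z=\Delta t\,b-A\Delta v$. Choose its sign so that
   - $\Delta t>0$ in the first iteration;
   - $z_j\Delta v_j>0$ if $j$ has just been added to $I$;
   - $z_j\Delta z_j<0$ if $j$ has just been removed from $I$.

2. *Step size.* Let $\alpha=\min\{\alpha_1,\alpha_2,\alpha_3\}$, where
$$\alpha_1=\min_{j\notin I,\ \Delta z_j\ne0}\frac{\omega_j\operatorname{sign}(\Delta z_j)-z_j}{\Delta z_j},\qquad \alpha_2=\min_{\sigma_j\Delta v_j<0}\frac{-v_j}{\Delta v_j},\qquad \alpha_3=\frac{\operatorname{sign}(\Delta t)/\beta-t}{\Delta t}.$$
An empty minimum is $\infty$, and $\alpha_3=\infty$ if $\beta=0$ or $\Delta t=0$.

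3. *Unbounded step.* If $\alpha=\infty$ and $\Delta t\ne0$, **return** $w=\Delta v/\Delta t$. If $\alpha=\infty$ and $\Delta t=0$, extend $I$ to a maximal independent set $B$ and **return** "$A_{B,B}$ is singular."

4. *Move.* Add $\alpha(\Delta v,\Delta t,\Delta z)$ to $(v,t,z)$. If $\alpha=\alpha_3$, **return** $w=v/t$ evaluated at $\varepsilon=0$.

5. *Pivot.* Let $j$ be the index attaining $\alpha$. If $\alpha=\alpha_1$, set $\sigma_j\leftarrow\operatorname{sign}(z_j)$. Otherwise set $\sigma_j\leftarrow0$.

*Figure 1. The H-LARS-TD algorithm.*

---

**Cost per iteration and extensions.** Let $p$ be the largest size of an active set. Lemmas 3.2 and 3.3 below show that $p\le n$, and that between iterations the current point is a real linear function of at most $p$ of the $\omega_j$. Each symbolic quantity therefore has $O(p)$ coefficients, so steps 2 and 4 cost $O(kp)$. Updating $A_{I,I}$ and finding the direction cost $O(mp+p^3)$. Computing $\Delta z=\Phi^\top(\Delta t\,R-(\Phi-\gamma\Phi')\Delta v)$ costs $O(mk)$. Traversing a piece thus takes $O(mk+p^3)$ exact arithmetic operations, and the full matrix $A$ is never formed.

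LSTDQ (Lagoudakis & Parr, 2003) has the same algebraic form and needs no change. For LSTD($\lambda$) (Boyan, 2002), the factor $\Phi^\top$ in $A$ and $b$ becomes $(L\Phi)^\top$. Here $L$ is unit lower triangular, polynomial in $\gamma$, and equal to the identity at $\gamma=0$. Since $L\Phi$ and $\Phi$ have the same independent sets, the proof below again gives success for all but finitely many $\gamma$.

### 3.3. Correctness of H-LARS-TD, core blocks, and the existence of fixed points

We now state the main result.

**Theorem 3.1.** *Let the transitions and features be arbitrary, and let $n=\operatorname{rank}\Phi$.*

*(a) For all $\gamma$, $R$ and $\beta\ge0$, H-LARS-TD stops after at most*
$$1+\sum_{p=1}^n2^{p-1}\binom kp\ \le\ \frac{3^k+1}2$$
*iterations. It returns either a fixed point at level $\beta$ with at most $n$ nonzero entries, or a singular core block.*

*(b) For each $\gamma$, the following are equivalent:*

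1. *Every core block is invertible.*
2. *For every rescaling, reward function and $\beta\ge0$, H-LARS-TD returns a fixed point.*
3. *For every rescaling, reward function and $\beta>0$, a fixed point exists.*

*(c) These conditions hold for all but at most $n\binom kn$ values of $\gamma$.*

A run with $\beta>0$ follows an initial part of the run with $\beta=0$. Under the conditions in (b), a single run therefore supplies a fixed point for every level.

The proof uses four lemmas. For a feasible point $(v,t)$, put

$$S=\{j:v_j\ne0\},\qquad J=\{j:|z_j|=\omega_j\},\qquad M=[\,A_{J,S}\ \ b_J\,].$$

Then $S\subseteq J$ and

$$z_J=M\begin{pmatrix}-v_S\\t\end{pmatrix}. \tag{5}$$

The point lies in $E_\sigma$ exactly when $S\subseteq I\subseteq J$ and $\sigma_I=\operatorname{sign}(z_I)$.

**Lemma 3.2.** *At every feasible point, the rows of $M$ are linearly independent. Consequently $|J|\le|S|+1$, and $J$ is an independent set of features.*

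**Proof.** Since $M$ is real, it suffices to consider a real vector $y$ with $y^\top M=0$. By (5),
$$\sum_{j\in J}y_j\operatorname{sign}(z_j)(1+\varepsilon^j)=0 .$$
The coefficient of $\varepsilon^j$ gives $y_j=0$ for each $j\in J$. The two consequences follow because $M$ has $|S|+1$ columns and factors as $\Phi_J^\top[\,(\Phi-\gamma\Phi')_S\ \ R\,]$. □

We call a feasible point a *breakpoint* if $|J|=|S|+1$. At a breakpoint, $M$ is square and invertible.

**Lemma 3.3.** *If $E_\sigma$ is nonempty, the equalities in (4) define a line with a real direction. The piece is that line, a ray, or a segment of positive length, and its endpoints are exactly the breakpoints it contains. At each endpoint exactly one inequality of (4) is tight. Every breakpoint lies in exactly two pieces.*

**Proof.** Take $x\in E_\sigma$, so that $S\subseteq I\subseteq J$. By Lemma 3.2, $[\,A_{I,S}\ \ b_I\,]$ has independent rows, and hence so does $[\,A_{I,I}\ \ b_I\,]$. The equalities are therefore $|I|$ independent equations in the $|I|+1$ unknowns $(v_I,t)$, with a real coefficient matrix. They define a line with a real direction $(\Delta v,\Delta t)$.

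If $J=S$, every inequality of (4) is strict at $x$. The piece then extends from $x$ in both directions.

If $J=S\cup\{j\}$, then $x$ lies in exactly two pieces, those with $I=S$ and $I=J$. In the first, $\Delta v_j=0$ and the only tight inequality is a bound on $z_j$. In the second, $\Delta z_j=0$ and the only tight inequality is $\sigma_jv_j\ge0$. In neither piece can $\Delta v_j$ and $\Delta z_j$ both vanish. If they did, then
$$M\begin{pmatrix}-\Delta v_S\\ \Delta t\end{pmatrix}=\Delta z_J=0,$$
and the direction would be zero. So in each piece the constrained quantity varies along the line, and the piece extends from $x$ in exactly one direction. □

Let $G$ be the finite graph whose vertices are the $\sigma$ with $E_\sigma\ne\emptyset$. Its edges are the breakpoints, each joining the two pieces that contain it. By Lemma 3.3, every vertex has degree at most two. The next lemma takes the place of the P-matrix hypothesis.

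**Lemma 3.4.** *If $b\ne0$, the component of the vertex $0$ in $G$ is a path with $0$ at its center. Negation exchanges the two halves of this path.*

**Proof.** We have $E_0=\{(0,t):|t|\le t_0\}$, where $t_0=\min_{b_j\ne0}\omega_j/|b_j|$. Negation maps $E_\sigma$ onto $E_{-\sigma}$ and breakpoints to breakpoints, so it is an automorphism of $G$. It fixes the vertex $0$ and exchanges the two edges there. It fixes no other vertex. It fixes no edge either, because the origin is not a breakpoint.

The component of $0$ is a path or a cycle, and negation acts on it as the reflection about $0$. A reflection of a cycle about a vertex also fixes the opposite vertex or the opposite edge. The component is therefore a path, symmetric about $0$. □

The last lemma isolates a single core block, and serves for the converse statements.

**Lemma 3.5.** *Let $B$ be a maximal independent set and let $g\in\mathbb R^B$. There are a reward function and a rescaling of the features outside $B$ such that $b_B=g$, $\|b\|_\infty=\|g\|_\infty$, and every fixed point at a level $\beta>0$ is supported in $B$.*

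**Proof.** The reward $r(s)=\phi_B(s)^\top(\Phi_B^\top\Phi_B)^{-1}g$ gives $b_B=g$. For $j\notin B$, write $\Phi_j=\Phi_Bh_j$, and shrink feature $j$ until $\|h_j\|_1<1$. Every vector $c$ in the range of $\Phi^\top$ then satisfies $|c_j|\le\|h_j\|_1\|c_B\|_\infty$. Taking $c=b$ gives the claim about the norm. Taking $c=b-Aw$ at a fixed point gives $|c_j|<\beta$, and so $w_j=0$. □

**Proof of Theorem 3.1.** (a) If $b=0$, the first iteration returns $w=0$, which is correct. Assume $b\ne0$.

We claim that the algorithm walks along one half of the path in Lemma 3.4. The first iteration moves from the origin toward an endpoint of $E_0$. Suppose a later iteration begins at an endpoint of $E_\sigma$. By Lemma 3.3, the direction in step 1 is unique up to a scalar, and the sign rule is well defined and points into the piece. In every iteration, $\min\{\alpha_1,\alpha_2\}$ is the step to the endpoint ahead, or $\infty$ if there is none. Only one inequality is tight at that endpoint, so the index in step 5 is unique, and step 5 passes to the other piece containing the endpoint. This proves the claim.

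The last piece of the path is a ray, so the algorithm stops there at the latest. It visits no vertex twice, and by Lemma 3.4 it never visits both $\sigma$ and $-\sigma$ for $\sigma\ne0$. By Lemma 3.2, every active set is independent and has size at most $n$. Counting sign vectors gives the bound on iterations. The bound on the support follows as well, since a returned vector is supported in $I$.

Suppose the algorithm returns in step 4. Then $t=\pm1/\beta$. All divisions in step 2 are by real numbers, so the entries of $v$ and $z$ are polynomials in $\varepsilon$. Evaluation at $\varepsilon=0$ preserves equalities and weak inequalities between polynomials. Applying it to (4) gives a real solution of (3), so $v/t$ is a fixed point at level $\beta$.

Suppose instead that it returns in step 3. We have $\Delta z_I=0$ by construction, and $\Delta z_j=0$ for $j\notin I$ because $\alpha_1=\infty$. Thus $A\Delta v=\Delta t\,b$. If $\Delta t\ne0$, then $\alpha_3=\infty$ forces $\beta=0$, and $w=\Delta v/\Delta t$ solves $Aw=b$. If $\Delta t=0$, then $\Delta v$ is a nonzero null vector of $A$ supported in $I\subseteq B$, so $A_{B,B}$ is singular.

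(b) Rescaling preserves condition 1, so part (a) shows that 1 implies 2. Clearly 2 implies 3. Suppose now that a core block $A_{B,B}$ is singular, and choose $y\ne0$ with $y^\top A_{B,B}=0$. Apply Lemma 3.5 with $g=\operatorname{sign}(y)$. Any fixed point at a level $\beta>0$ then satisfies
$$\|y\|_1=y^\top(b_B-A_{B,B}w_B)=y^\top c_B\le\beta\|y\|_1 .$$
So none exists for $0<\beta<1$, and condition 3 fails.

(c) There are at most $\binom kn$ maximal independent sets $B$, and they do not depend on $\gamma$. For each one, $\det A_{B,B}$ is a polynomial in $\gamma$ of degree at most $n$. Its value at $\gamma=0$ is $\det(\Phi_B^\top\Phi_B)>0$, so it has at most $n$ roots. □

The discount factor is often prescribed in advance. The condition on core blocks is mild in that case too.

**Proposition 3.6.** *Fix $\gamma<1$.*

*(a) If $\Phi'=Q\Phi$ with $\|Q\|_2\le1$, every core block is a P-matrix.*

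*(b) For any transitions and any $k$, every core block is invertible for Lebesgue-almost every assignment of feature vectors to the states in the sample.*

Part (a) covers on-policy trajectories whose final next-state feature vector is set to zero, since $Q$ is then a shift.

**Proof.** (a) For $u\ne0$ we have $u^\top A_{B,B}u\ge(1-\gamma)\|\Phi_Bu\|_2^2>0$. A positive definite matrix, symmetric or not, is a P-matrix.

(b) Let $q$ be the smaller of $k$ and the number of distinct states among $s_1,\dots,s_m$. Then $\operatorname{rank}\Phi\le q$. For each set $B$ of $q$ features, $\det A_{B,B}$ is a polynomial in the feature values. To see that it is nonzero, let the features in $B$ be the indicators of $q$ distinct states among the $s_i$. The block then has entries $N_a\delta_{aa'}-\gamma N_{aa'}$, where $N_a\ge1$ counts transitions out of state $a$ and $N_{aa'}$ counts those from $a$ to $a'$. It is strictly diagonally dominant, hence invertible. Thus, almost everywhere, all principal minors of order $q$ are nonzero. At such a point $\operatorname{rank}\Phi=q$, and every core block is invertible. □

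### 3.4. P-matrices and monotone paths

The P-matrix property governs a different question, namely whether fixed points can be followed continuously as $\beta$ decreases.

**Theorem 3.7.** *The following are equivalent:*

1. *Every core block is a P-matrix.*
2. *For every rescaling and reward function, H-LARS-TD with $\beta=0$ has $\Delta t>0$ in every iteration.*
3. *For every rescaling and reward function, there is a continuous family of fixed points $w(\beta)$, $\beta>0$, with $w(\beta)=0$ for $\beta\ge\|b\|_\infty$.*

**Proof.** (1 ⇒ 2) Consider a breakpoint on the run, with $J=S\cup\{j\}$ and $j$ ordered last. Let $(\Delta v,\Delta t)$ and $(\Delta v',\Delta t')$ be the directions used on the pieces with active sets $S$ and $J$, respectively. Then
$$M\begin{pmatrix}-\Delta v_S\\ \Delta t\end{pmatrix}=\Delta z_j\,e_j,\qquad M\begin{pmatrix}-\Delta v'_S\\ \Delta t'\end{pmatrix}=\Delta v'_j\,A_{J,j}.$$
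Cramer's rule gives
$$\Delta t\,\det M=\Delta z_j\det A_{S,S},\qquad \Delta t'\det M=\Delta v'_j\det A_{J,J}.$$
Both minors on the right are positive, because $J$ is contained in a maximal independent set. If $j$ is being added, $\Delta z_j$ and $\Delta v'_j$ both have the sign of $z_j$. If it is being removed, both have the opposite sign. So $\Delta t$ keeps its initial positive sign across every breakpoint.

(2 ⇒ 3) Evaluate the traversed path, including its final ray, at $\varepsilon=0$. Each segment either collapses to a point or has strictly increasing $t$, and $t\to\infty$ along the ray. We obtain a continuous solution $v(t)$ of (3) for $t\ge0$, which vanishes when $t\|b\|_\infty\le1$. Put $w(\beta)=\beta v(1/\beta)$.

(3 ⇒ 1) By a theorem of Fiedler and Pták (1962), a real square matrix $C$ is a P-matrix if and only if every $y\ne0$ has an index $j$ with $y_j(Cy)_j>0$. Suppose that a core block $A_{B,B}$ is not a P-matrix. Neither is its transpose, so some $y\ne0$ has $y_j(A_{B,B}^\top y)_j\le0$ for all $j$.

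Apply Lemma 3.5 with $g=\operatorname{sign}(y)$, and suppose that the family in condition 3 exists. As $\beta\uparrow1$, we have $w(\beta)\to0$ and $c_B\to\operatorname{sign}(y)$. For $\beta$ slightly below 1, conditions (1) therefore force $w_j=0$ where $y_j=0$, and $w_jy_j\ge0$ elsewhere in $B$. Hence $w_B^\top A_{B,B}^\top y\le0$, and
$$\beta\|y\|_1\ \ge\ y^\top c_B=\|y\|_1-w_B^\top A_{B,B}^\top y\ \ge\ \|y\|_1 ,$$
a contradiction. □

If $A$ is a P-matrix, it is the only core block. Then $t$ increases throughout, and at $\varepsilon=0$ the equalities in (4) become (2) with $\bar\beta=1/t$. In this case H-LARS-TD is LARS-TD with a rule for ties, and we recover the theorem of Kolter and Ng.

Theorem 3.7 also shows that the bound $(3^k+1)/2$ is attained. For each $k$, Mairal and Yu (2012) construct a Lasso problem with an invertible $k\times k$ design whose unique regularization path has $(3^k+1)/2$ linear segments. With $\gamma=0$ and $\beta=0$, our algorithm traces that path and covers at most one segment per iteration. Dropping the P-matrix condition therefore leaves the worst-case number of iterations, as a function of $k$, unchanged.

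### 3.5. The complexity of finding a fixed point

We next ask whether another method could run in polynomial time. The class PPA (Papadimitriou, 1994) consists of the search problems reducible to the following one: given a graph of maximum degree two with polynomial-time computable neighbors, and one vertex of degree one, find another such vertex. It contains PPAD, and hence the computation of two-player Nash equilibria.

We use one known hardness result. In *necklace splitting* we are given a string of $k$ beads in $d$ colors, each color occurring a positive even number of times. We must find $\tau\in\{-1,1\}^k$ that sums to zero on each color and has at most $d$ sign changes. This problem is PPA-complete (Filos-Ratsikas & Goldberg, 2019).

**Theorem 3.8.** *Given rational data and a rational $\beta>0$, finding a fixed point or a singular core block is PPA-complete. For every fixed rational $\gamma\in(0,1]$, it is PPA-hard even on instances whose core blocks are all invertible.*

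**Proof.** *Membership.* If $\|b\|_\infty\le\beta$, output $w=0$. Otherwise, delete from $G$ all breakpoints with $|t|\ge1/\beta$, and identify each vertex and edge with its negative. Treat sign vectors with empty pieces as isolated vertices.

The two edges at $0$ survive, since $t_0$ has constant term $1/\|b\|_\infty<1/\beta$. They are identified, so $0$ now has degree one. The identification changes no other degree. There are no loops, because adjacent supports differ in size. There are no parallel edges, because two adjacent classes determine $S$, $J$ and $\pm z_J$, and hence by (5) the breakpoint up to sign.

For a given $\sigma$, there are at most $2k$ candidates $(S,J,z_J)$ for an incident breakpoint. Each is tested by solving (5), if $M$ is invertible, and comparing polynomials of degree at most $k$. So neighbors can be computed in polynomial time.

Any other vertex of degree one gives a piece with exactly one endpoint satisfying $|t|<1/\beta$. One iteration of the algorithm, started at that endpoint and directed into the piece, must return in step 3 or step 4. Its output is valid by the proof of Theorem 3.1(a).

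*Hardness.* Given a necklace, put $m=k-d$. Let $\Phi$ have a row $(e_j-e_{j'})^\top$ for each pair of beads $j<j'$ that are consecutive within their color. These $m$ rows are linearly independent. Let $Y\in\mathbb Z^{m\times k}$ be the $d$-th forward difference operator, whose entries have $O(d)$ bits. Set
$$\Phi'=(\Phi-Y)/\gamma,\qquad R=\mathbf 1,\qquad\beta=1/k .$$
These data arise from $m$ transitions on $2m$ distinct states, and $A=\Phi^\top Y$.

The kernel of $Y$ consists of the values at $1,\dots,k$ of polynomials of degree less than $d$. A nonzero such polynomial cannot vanish at $d$ points, so any $m$ columns of $Y$ are linearly independent. Every core block $\Phi_B^\top Y_B$ is therefore a product of two invertible matrices.

Let $w$ be any fixed point, and put $\rho=\mathbf 1-Yw$, so that $c=\Phi^\top\rho$. By the form of $\Phi$, the entries of $c$ sum to zero on each color. Moreover, each $\rho_i$ is a partial sum of fewer than $k$ of these entries. Thus $|\rho_i|<k\beta=1$, and *every entry of $Yw$ is positive*.

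By (1) and the zero sums, at most half the beads of any color have $w_j>0$, and at most half have $w_j<0$. We can therefore choose $\tau\in\{-1,1\}^k$ that sums to zero on each color and satisfies $\tau_jw_j\ge0$ for all $j$.

It remains to count sign changes. Say that a sequence $u$ has an *alternation of length* $\ell$ if there are indices $j_1<\dots<j_\ell$ and a sign $\eta$ with $\eta(-1)^au_{j_a}\ge0$ for all $a$. In that case $\eta(-1)^{a+1}(u_{j_{a+1}}-u_{j_a})\ge0$, so some $j\in[j_a,j_{a+1})$ has $\eta(-1)^{a+1}(u_{j+1}-u_j)\ge0$. Hence the first difference of $u$ has an alternation of length $\ell-1$.

If $\tau$ had more than $d$ sign changes, $w$ would have an alternation of length $d+2$. Then $Yw$ would have one of length 2, and so a nonpositive entry. This is impossible, so $\tau$ splits the necklace. □

Thus no algorithm has the guarantee of Theorem 3.1 in polynomial time, unless every problem in PPA can be solved in polynomial time.

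## 4. Examples

### 4.1. The two-state chain

Kolter and Ng (2009) illustrate the failure of LARS-TD on an off-policy chain with one feature, for which $A=-5$ and $b=5$. The fixed points are $w=0$ and $w=\beta/5-1$ for $\beta\ge5$, together with $w=-1-\beta/5$ for all $\beta\ge0$. The last branch is disconnected from the others.

Take $0<\beta<5$. We may ignore $\varepsilon$, since there are no ties. The first iteration of H-LARS-TD reaches $t=1/5$. The second follows the line $5t+5v=1$, with $v$ increasing and $t$ decreasing. While $t>0$, it traces the branch $w=\bar\beta/5-1$ out to infinity. It then crosses $t=0$, stops at $t=-1/\beta$, and returns
$$w=\frac{1/5+1/\beta}{-1/\beta}=-1-\frac\beta5 .$$

### 4.2. An exceptional discount factor

Take a single transition with $\phi(s)=(2,1)^\top$, $\phi(s')=(4,0)^\top$ and reward 1. Here $A$ is singular for every $\gamma$, and its core blocks are the scalars $4-8\gamma$ and $1$. Since $c_1=2c_2$, every fixed point with $\beta>0$ has $w_2=0$. For $0<\beta<2$, solving (1) gives
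$$w_1=\frac{1-\beta/2}{2-4\gamma}\quad(\gamma<\tfrac12),\qquad w_1=\frac{1+\beta/2}{2-4\gamma}\quad(\gamma>\tfrac12).$$
At $\gamma=1/2$, setting $w_2=0$ gives $c_1=2$ for every $w_1$. So there is no fixed point at these levels, although $w=(0,1)^\top$ solves $Aw=b$. The exceptional set in Theorem 3.1(c) therefore cannot be omitted, even when the LSTD equations are solvable.

## 5. Related Work

The closest results concern the same fixed point. Johns et al. (2010) recast it as a linear complementarity problem, which gives uniqueness and warm starts under the P-matrix condition. Ghavamzadeh et al. (2011) use a contraction argument to obtain a unique fitted value function on an on-policy trajectory, and they prove statistical error bounds. Existence in their setting corresponds to Proposition 3.6(a), and we do not extend their error bounds. Suzuki and Slavakis (2026) study a non-convex extension of the problem, proving exact convergence of a splitting method under a weak Minty assumption.

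When $A$ itself is invertible, bare existence is a standard consequence of Brouwer's theorem. One applies it to the map that sends $c$ to the projection of $c+A^{-1}(b-c)$ onto $[-\beta,\beta]^k$. This argument is unavailable when features outnumber samples. By Theorem 3.8, no polynomial-time reduction to a Brouwer problem in PPAD can cover that case unless PPA = PPAD.

Another line of work avoids the P-matrix condition by changing the estimator. Examples include penalized projected Bellman residuals (Geist & Scherrer, 2011), penalized residuals of the LSTD system (Pires & Szepesvári, 2012; Liu et al., 2012), and the Dantzig selector (Geist et al., 2012). These formulations have the advantage of convexity, but their solutions need not satisfy (1). Adding an $l_2$ penalty, as Kolter and Ng suggest, also changes the fixed point.

Our tools have classical sources. The walk through pieces is complementary pivoting (Lemke, 1965), and the perturbation adapts the lexicographic method of Dantzig et al. (1955). The determinant calculation in Theorem 3.7 is an orientation argument of the kind developed by Eaves and Scarf (1976). For concave penalties in regression, Zhang (2010) uses inverse regularization as a path parameter and lets the path turn back. Arguments with antipodally symmetric paths, as in Lemma 3.4, come from constructive proofs of the Borsuk–Ulam theorem and Tucker's lemma (Meyerson & Wright, 1979; Bárány, 1980; Freund & Todd, 1981). Mairal and Yu (2012) count Lasso sign patterns up to negation, and encoding necklace cuts by a polynomial is the familiar moment-curve idea (see Filos-Ratsikas & Goldberg, 2019). To our knowledge, the continuation of the TD path through $t=0$, the characterizations by core blocks, and the hardness of this fixed-point problem are new.

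## 6. Conclusion

We have extended LARS-TD so that it finds an $l_1$ regularized fixed point whenever the core blocks of the LSTD matrix are invertible. This is the weakest condition that guarantees existence for all rewards, regularization levels and feature scalings, and every data set meets it for all but finitely many discount factors. Our results concern existence and exact computation. Off-policy fixed points need not be unique or close to the true value function, and we leave open when the one selected by H-LARS-TD is statistically accurate.

## References

Bárány, I. (1980). Borsuk's theorem through complementary pivoting. *Mathematical Programming*, 18, 84–88.

Boyan, J. (2002). Technical update: Least-squares temporal difference learning. *Machine Learning*, 49, 233–246.

Bradtke, S., & Barto, A. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22, 33–57.

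Dantzig, G. B., Orden, A., & Wolfe, P. (1955). The generalized simplex method for minimizing a linear form under linear inequality restraints. *Pacific Journal of Mathematics*, 5, 183–195.

Eaves, B. C., & Scarf, H. (1976). The solution of systems of piecewise linear equations. *Mathematics of Operations Research*, 1, 1–27.

Efron, B., Hastie, T., Johnstone, I., & Tibshirani, R. (2004). Least angle regression. *Annals of Statistics*, 32, 407–499.

Fiedler, M., & Pták, V. (1962). On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Mathematical Journal*, 12, 382–400.

Filos-Ratsikas, A., & Goldberg, P. W. (2019). The complexity of splitting necklaces and bisecting ham sandwiches. *Symposium on Theory of Computing*. arXiv:1805.12559.

Freund, R. M., & Todd, M. J. (1981). A constructive proof of Tucker's combinatorial lemma. *Journal of Combinatorial Theory A*, 30, 321–325.

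Geist, M., & Scherrer, B. (2011). $\ell_1$-penalized projected Bellman residual. *European Workshop on Reinforcement Learning*.

Geist, M., Scherrer, B., Lazaric, A., & Ghavamzadeh, M. (2012). A Dantzig selector approach to temporal difference learning. *International Conference on Machine Learning*. arXiv:1206.6480.

Ghavamzadeh, M., Lazaric, A., Munos, R., & Hoffman, M. (2011). Finite-sample analysis of Lasso-TD. *International Conference on Machine Learning*.

Johns, J., Painter-Wakefield, C., & Parr, R. (2010). Linear complementarity for regularized policy evaluation and improvement. *Neural Information Processing Systems*.

Kolter, J. Z., & Ng, A. Y. (2009). Regularization and feature selection in least-squares temporal difference learning. *International Conference on Machine Learning*.

Lagoudakis, M., & Parr, R. (2003). Least-squares policy iteration. *Journal of Machine Learning Research*, 4, 1107–1149.

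Lemke, C. E. (1965). Bimatrix equilibrium points and mathematical programming. *Management Science*, 11, 681–689.

Liu, B., Mahadevan, S., & Liu, J. (2012). Regularized off-policy TD-learning. *Neural Information Processing Systems*.

Mairal, J., & Yu, B. (2012). Complexity analysis of the Lasso regularization path. *International Conference on Machine Learning*. arXiv:1205.0079.

Meyerson, M. D., & Wright, A. H. (1979). A new and constructive proof of the Borsuk–Ulam theorem. *Proceedings of the American Mathematical Society*, 73, 134–136.

Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48, 498–532.

Pires, B. Á., & Szepesvári, C. (2012). Statistical linear estimation with penalized estimators: An application to reinforcement learning. *International Conference on Machine Learning*. arXiv:1206.6444.

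Suzuki, K., & Slavakis, K. (2026). Non-convex sparse reinforcement learning via non-monotone inclusions. arXiv:2607.04990.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38, 894–942.
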